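# How Many Likelihood Evaluations Does Private Hypothesis Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi and Chen (2026) identify one of $m$ known distributions under $\varepsilon$-differential privacy using $n=O(\log m/\Delta_\varepsilon)$ samples and $O(mn)$ likelihood-ratio evaluations, where $\Delta_\varepsilon$ measures the separation of the class. We ask how far the expected number of evaluations can be reduced, for $\varepsilon\le1$ and success probability $9/10$. The answer is governed by
$$\max_{2\le K\le m}\ \frac mK\,N\!\left(\frac{\log K}{\varepsilon n}\right),$$
where $N(\eta)$ is the sample complexity of testing the hardest pair of hypotheses under $\eta$-contamination.

Up to constant factors in the cost and in $n$, we prove that this is a lower bound for locating one $P$-distributed coordinate among $Q$-distributed ones. This holds for all distinct $P,Q$ with a common finite support, even on average over correctly distributed data. We match it, in the same sense, by an algorithm that applies to every class once $n\ge C\log m/\Delta_\varepsilon$. The algorithm improves the $O(mn)$ bound by a factor $\Omega(\log m)$.

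We also construct a class on which privacy has an exponential cost. For fixed $\varepsilon$ and $\Theta(\log m)$ samples, $O(\log m)$ evaluations suffice without privacy, while private selection is possible but takes $\Omega(m)$ evaluations.

## 1. Introduction

In simple hypothesis selection, a learner knows distributions $\mathcal H=\{H_1,\dots,H_m\}$, receives $n$ independent samples from one of them, and must name it. When the samples describe individuals, we ask that the answer be differentially private.

Canonne et al. (2019) determined the private sample complexity for $m=2$. For general $m$, the algorithms of Bun et al. (2021) and Asi et al. (2024) compare all pairs of hypotheses. Aliakbarpour et al. (2025) reduced the number of comparisons to nearly linear, at some cost in samples. Asi and Chen (2026) then showed that $2m$ comparisons suffice with $O(\log m/\Delta_\varepsilon)$ samples.

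Each of these comparisons reads the whole dataset. Without privacy this is wasteful, since most hypotheses can be discarded after a few samples. A private algorithm faces two obstacles to doing the same. The set of discarded hypotheses is very sensitive to the data. Moreover, the cheapest evidence may sit in a handful of records, on which a private algorithm may not rely.

This raises the question that we study: how many likelihood evaluations does private selection need, and how does this number fall as the dataset grows?

### 1.1. Our results

We count *probes*, meaning evaluations of one likelihood ratio at one sample. Throughout, $\varepsilon\le1$ and the success probability is $9/10$. Upper bounds hold in expectation on every dataset. Lower bounds hold even on average over data drawn from the class. Let $N_{\mathcal H}(\eta)$ be the robust testing complexity of Definition 2.1, and put
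$$\Phi_{\mathcal H}(\lambda):=\max_{K\in\{2,\dots,m\}}\frac mK\,N_{\mathcal H}(\lambda\log K).\tag{1}$$

**A lower bound for every pair of distributions.** The *needle class* of a pair $P,Q$ consists of the $m$ product distributions with one coordinate distributed as $P$ and the others as $Q$. For every needle class, private selection takes $\Omega(\Phi_{\mathcal H}(c/\varepsilon n))$ probes (Theorem 4.3). The proof shows that a private algorithm must search for decoys that never occur in correctly distributed data.

**A matching algorithm for every class.** Once $n\ge C\log m/\Delta_\varepsilon$, we show that $O(\Phi_{\mathcal H}(C_1/\varepsilon n))$ probes suffice (Theorem 4.1). This is always $O(m/\Delta_\varepsilon)$. It is also $O(m/\Delta_{\rm TV}^2)$, however small $\varepsilon$ is.

*Table 1.* Probes used by $\varepsilon$-DP algorithms. The upper bounds assume $n\ge C\log m/\Delta_\varepsilon$.

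| Result | Classes | Probes |
|---|---|---|
| Asi et al. (2024) | all | $O(m^2n)$ |
| Asi and Chen (2026) | all | $O(mn)$ |
| Theorem 4.1 | all | $O(\Phi_{\mathcal H}(C_1/\varepsilon n))\le O\big(m/\max\{\Delta_\varepsilon,\Delta_{\rm TV}^2\}\big)$, expected |
| Theorem 4.3 | all needle classes | $\Omega(\Phi_{\mathcal H}(c/\varepsilon n))$ |

**The computational price of privacy.** On needle classes, at these sample sizes, privacy multiplies the optimal number of probes by $O(1+1/(\varepsilon\log m))$, and this factor is attained (Corollary 5.1). On general classes the price can be exponential (Theorem 5.2). For fixed $\varepsilon$, our example can be solved privately from $O(\log m)$ samples, and non-privately with $O(\log m)$ probes. Solving it privately with polylogarithmically many probes takes $\Theta(\log^2m)$ samples.

We do not treat vanishing failure probabilities or the agnostic setting.

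### 1.2. Other related work

Blocki et al. (2025) gave a polynomial separation between private and non-private query complexity for an encoded version of one-way marginals. Talwar (2024) proved trade-offs between privacy and the number of calls to a private subroutine. Wu and Wirth (2023) and Asi et al. (2026) count accesses to aggregate scores in private selection, whereas we charge for each sample that enters a score. Aamand et al. (2026) give $O(mn)$-time algorithms for non-private agnostic selection.

Statistical links between privacy and robustness are well known (Dwork and Lei, 2009; Hopkins et al., 2023; Asi et al., 2023). Here robust *sample* complexity determines private *probe* complexity. Robust binary testing goes back to Huber (1965). Vallinayagam et al. (2026) show that its sample complexity is unstable under constant-factor changes of $\eta$, which is why we keep the constants inside $\Phi_{\mathcal H}$.

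We borrow several ideas. A non-private search can be hidden behind a stable output rule, as in the linear scan of Asi and Chen. Knockout tournaments with increasingly accurate games are due to Feige et al. (1994). Our last step resembles permute-and-flip (McKenna and Sheldon, 2020). Our lower bound ends with a packing argument (Hardt and Talwar, 2010) in coupling form (Acharya et al., 2021).

## 2. Problem Setting

**Private hypothesis selection.** Let $H_1,\dots,H_m$ be distinct distributions on a finite domain, with $m\ge2$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$$
for all events $E$ and all datasets $x,x'$ of size $n$ differing in one sample. It is $\varepsilon$-DP if this holds with $\delta=0$. Only the output is required to be private. The algorithm is *accurate* if, for every $i$, it outputs $i$ with probability at least $9/10$ when $x\sim H_i^n$.

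Following Asi et al. (2024), let
$$D_\varepsilon(P,Q):=\sum_y(P(y)-Q(y))\Big[\log\frac{P(y)}{Q(y)}\Big]_{-\varepsilon}^{\varepsilon}.$$
We write $\Delta_\varepsilon$ and $\Delta_{\rm TV}$ for the minima of $D_\varepsilon$ and of total variation distance over distinct pairs in $\mathcal H$.

**Probes.** The algorithm knows $\mathcal H$ and accesses the data adaptively. Probe $(i,j,k)$ returns $H_i(x_k)/H_j(x_k)$, with $0/0=1$. Computations involving only $\mathcal H$ are free, as are the centering constants in Asi and Chen's running time. One entry of their tournament matrix costs $n$ probes.

The *cost* of an algorithm is the maximum over datasets of its expected number of probes. Its *average cost* is the expected number of probes when $i$ is uniform and $x\sim H_i^n$. Let $T_\varepsilon(\mathcal H,n)$ be the infimum of the cost over accurate $\varepsilon$-DP algorithms, and let $T(\mathcal H,n)$ be the same quantity without privacy.

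**Robust testing.** Let $h(P,Q):=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard facts that $\sqrt h$ is a metric, that $h$ obeys data processing and is subadditive over products, and that
$$\|P-Q\|_{\rm TV}^2\le h(P,Q)\le2\|P-Q\|_{\rm TV}.$$

**Definition 2.1** (Robust testing complexity). For $\eta\ge0$, define $N_{P,Q}(\eta)\in[\frac12,\infty]$ by
$$\frac1{N_{P,Q}(\eta)}:=\min\big\{h(P',Q'):\ \|P-P'\|_{\rm TV}\le\eta,\ \|Q-Q'\|_{\rm TV}\le\eta\big\}.$$
Set $N_{\mathcal H}(\eta):=\max_{i\ne j}N_{H_i,H_j}(\eta)$.

By Huber's theory, $N_{P,Q}(\eta)$ is, up to constants, the number of samples needed to distinguish the two total variation balls. Our proofs use only the definition.

**Notation.** Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $[y]_a^b$ is the projection of $y$ onto $[a,b]$. Put $L:=\lceil\log_2m\rceil$. We place $1,\dots,m$ on the first $m$ leaves of a complete binary tree of height $L$. Let $t(i,j)$ be the height of the lowest common ancestor of $i$ and $j$, so that $t(i,i)=0$.

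## 3. Private Tournaments with Noisy Games

We first solve an abstract problem. There are $m$ players and $L$ *levels*. For each level $s$ and each pair $i\ne j$, we may repeatedly flip a coin that shows heads ("$i$ loses to $j$") with probability $q_s(i,j)$. These probabilities depend on the dataset. Given the dataset, all flips are independent. We assume:

1. $q_s(i,j)+q_s(j,i)=1$.
2. On neighboring datasets, $q'_s(i,j)\le e^{\varepsilon/(800s)}q_s(i,j)$.

Coins of higher levels are less sensitive. They will also be more expensive, so we want to flip them rarely.

**Theorem 3.1** (Noisy tournament). *Under Assumption 1, Algorithm 1 has the following properties.*

- *Privacy: If Assumption 2 holds, it is $\varepsilon$-DP.*
- *Utility: If $q_s(i^*,j)\le1/32$ for all $s$ and all $j\ne i^*$, it outputs $i^*$ with probability at least $0.92$.*
- *Efficiency: On every dataset and for every $s$, it flips level-$s$ coins $O(sm2^{-s})$ times in expectation.*

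The algorithm uses a sequential test that is cheap unless it rejects. We set $\gamma:=1/100$ and prove the following in Appendix B.

**Lemma 3.2** (Sequential test). *For each integer $\Lambda\ge1$ there is a test that flips a coin of unknown bias $q$ at most $O(\Lambda)$ times and then accepts or rejects. Its rejection probability $\kappa_\Lambda(q)$ is nondecreasing in $q$, and:*

*(a) $\kappa_\Lambda(q)\le\gamma4^{-\Lambda}$ for $q\le1/32$;*

*(b) $\kappa_\Lambda(q)\ge1-\gamma$ for $q\ge1/6$;*

*(c) for every $q$, the expected number of flips is $O(1+\Lambda\kappa_\Lambda(q))$.*

### 3.1. The algorithm

A *level-$s$ block* is the set of players below a node of height $L-s+1$. There are at most $2^{s-1}$ such blocks, each of size at most $B_s:=2^{L-s+1}<4m2^{-s}$. The level-1 block contains everyone.

Each player $i$ draws an independent *handicap* $G_i$ with density $8e^{-8g}$ on $g>0$. Its *tier* is $\lceil G_i\rceil$, which equals $s$ with probability at most $p_s:=e^{-8(s-1)}$.

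For each level $s$ and each $j\ne i$ in the level-$s$ block of $i$, player $i$ faces a *challenge* $(i,j,s)$. This is the test of Lemma 3.2 with $\Lambda=s+t(i,j)\le L+1$, applied to a coin of bias
$$e^{-G_i/s}q_s(i,j).$$
One flip of this coin is simulated by one level-$s$ flip. All challenges use separate flips, including $(i,j,s)$ and $(j,i,s)$. A player is a *finalist* if none of its challenges rejects it.

Privacy will follow from this definition of the finalists. The algorithm computes that set exactly while running few of the challenges.

---

**Algorithm 1** Handicap Tournament

Draw the handicaps. Below, each challenge is run at most once, and its outcome is reused if it is needed again.

*// Phase 1: Knockout*

For each $s\in[L]$, process the subtree of each level-$s$ block from the leaves up. A leaf holds its player if that player has tier $s$. At an internal node, run $(i,j,s)$ and $(j,i,s)$ for all $i$ held by the left child and all $j$ held by the right child. The node holds those of its children's players that were not rejected.

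*// Phase 2: Verify at the player's own level*

Each tier-$s$ player held at the top of its block goes through its level-$s$ challenges in uniformly random order, stopping at the first rejection.

*// Phase 3: Verify at all levels*

Each player that passed Phase 2, and each player of tier greater than $L$, goes through all its challenges, stopping at the first rejection. Let $F$ be the set of those not rejected.

*// Output*

With probability $1/50$, or if $F=\emptyset$, output $\perp$. Otherwise output a uniform element of $F$.

---

A finalist is never discarded, and every member of $F$ has passed all its challenges. Hence $F$ is exactly the set of finalists. In the analysis we regard all challenge outcomes and random orders as drawn in advance. Theorem 3.1 follows from Lemmas 3.3, 3.4 and 3.6.

### 3.2. Analysis

**Lemma 3.3** (Privacy). *Under Assumption 2, Algorithm 1 is $\varepsilon$-DP.*

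*Proof.* Given the dataset, the players are finalists independently, with probabilities
$$w_i=\int_0^\infty8e^{-8g}\prod_{(j,s)}\Big(1-\kappa_{s+t(i,j)}\big(e^{-g/s}q_s(i,j)\big)\Big)\,dg,$$
where the product runs over the challenges of $i$. On a neighboring dataset,
$$e^{-(g+\varepsilon/800)/s}q_s'(i,j)\le e^{-g/s}q_s(i,j)$$
holds for all $j$ and $s$ at once. Shifting $g$ by $\varepsilon/800$ and using the monotonicity of $\kappa_\Lambda$ gives $w_i'\ge e^{-\varepsilon/100}w_i$. Lemma A.1 completes the proof. ∎

Call $j\ne i$ an *$s$-rival* of $i$ if they share a level-$s$ block and $q_s(i,j)\ge1/2$. Let $r_s(i)$ be the number of $s$-rivals of $i$. We record two facts.

- **(F1)** A block contains at most $2r+1$ players with $r_s(i)\le r$. Indeed, in each pair one player is a rival of the other, so $M$ such players satisfy $\binom M2\le Mr$.
- **(F2)** Given the handicaps, a tier-$s$ player is rejected by each level-$s$ challenge against an $s$-rival with probability at least $1-\gamma$, independently. Indeed, the bias of the coin is at least $1/(2e)>1/6$.

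Call a player *eligible* if its tier exceeds $L$, or if it passes all its challenges at the level equal to its tier. The expected number of eligible players of tier $s\le L$ is at most
$$2^{s-1}p_s\sum_{r\ge0}(2r+1)\gamma^r\le2(2e^{-8})^{s-1}.\tag{2}$$
The expected number of players of tier greater than $L$ is $me^{-8L}\le2e^{-8}$.

**Lemma 3.4** (Utility). *If $q_s(i^*,j)\le1/32$ for all $s$ and $j\ne i^*$, the output is $i^*$ with probability at least $0.92$.*

*Proof.* At most $2^{t-1}$ players $j$ have $t(i^*,j)=t$. By Lemma 3.2(a),
$$\Pr[i^*\notin F]\le\sum_{s,t\ge1}2^{t-1}\gamma4^{-s-t}<0.01.$$
Every other player has $i^*$ as a 1-rival. By (F1) and (F2), the expected number of other finalists of tier 1 is therefore at most $\sum_{r\ge1}(2r+1)\gamma^r<0.04$. By (2) and the bound following it, higher tiers contribute less than $0.01$. The deliberate abort adds $0.02$. ∎

Both players can survive a game, so a node in Phase 1 may hold several players. The next claim bounds their number. For a set $V$ inside a level-$s$ block, let $\alpha_s(V)$ be the largest size of a set of tier-$s$ players in $V$ such that no level-$s$ challenge between two of them rejects.

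**Claim 3.5.** *If $V$ is fixed and $|V|\le M$, where $M\ge1$, then $\mathbb E\,\alpha_s(V)^2\lesssim p_s^{1/2}M^{2/3}$.*

*Proof.* Condition on the handicaps. By (F2) and a union bound,
$$\Pr[\alpha_s(V)\ge k]\le M^k\gamma^{k(k-1)/2}=(M\cdot10^{-(k-1)})^k.$$
Thus $\mathbb E\,\alpha_s(V)^4\lesssim\log^4(2M)$. Unconditionally, $\Pr[\alpha_s(V)>0]\le p_sM$. Cauchy–Schwarz gives $\mathbb E\,\alpha_s(V)^2\lesssim\sqrt{p_sM}\log^2(2M)$, which implies the claim. ∎

**Lemma 3.6** (Efficiency). *The expected number of level-$s$ flips is $O(sm2^{-s})$.*

*Proof.* Fix $s$ and write $B=B_s$. Note that $L+1=s+\log_2B$.

*Phase 1.* Any two players held by a node have passed their challenges against each other. So a node above the players $V$ holds at most $\alpha_s(V)$ of them. A node of height $t$ whose children lie above $V_1$ and $V_2$ runs at most $\alpha_s(V_1)^2+\alpha_s(V_2)^2$ challenges, each using $O(s+t)$ flips. There are $2^{L-t}$ nodes of height $t$, so the expected total is
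$$\lesssim\sum_{t\ge1}m2^{-t}(s+t)\,p_s^{1/2}2^{2t/3}\lesssim sm\,p_s^{1/2}.$$

For the other phases we use Lemma 3.2(c). When a challenge is first run, its flips are fresh given the history. Summing conditional expectations gives, within each phase and level,
$$\mathbb E[\text{flips}]\lesssim\mathbb E[\text{challenges run}]+(L+1)\,\mathbb E[\text{rejections}].\tag{3}$$

*Phase 2.* Fix a level-$s$ block. For a tier-$s$ player $i$, let $J_i$ be the number of challenges it would inspect in Phase 2, whether or not it gets there. Put $J_i=0$ for other players.

Suppose that $\rho$ of the level-$s$ challenges of $i$ reject. For an integer $0\le y<B$, the probability that $J_i>y$ is then at most $(1-y/B)^\rho$. By (F2), $\rho$ stochastically dominates ${\rm Bin}(r_s(i),1/2)$. Since also $J_i<B$, every integer $y\ge0$ satisfies
$$\Pr[J_i>y]\le\exp\big(-y\,r_s(i)/2B\big).\tag{4}$$

For $0\le k\le\log_2B$, let $V_k$ be the set of players in the block with $2^k\le r_s(i)+1<2^{k+1}$. By (F1), $|V_k|\le2^{k+2}$. A union bound in (4), or the bound $J_i<B$ when $k=0$, gives
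$$\Big(\mathbb E\max_{i\in V_k}J_i^2\Big)^{1/2}\lesssim(k+1)B2^{-k}.$$
At most $\alpha_s(V_k)$ players of $V_k$ enter Phase 2. By Cauchy–Schwarz and Claim 3.5, the expected number of challenges run in this block is at most
$$\sum_k\mathbb E\Big[\alpha_s(V_k)\max_{i\in V_k}J_i\Big]\lesssim\sum_kp_s^{1/4}2^{k/3}(k+1)B2^{-k}\lesssim p_s^{1/4}B.$$
Each entrant is rejected at most once, so Claim 3.5 bounds the expected number of rejections by $O(p_s^{1/4}B^{1/3})$. By (3), the block uses $O(sp_s^{1/4}B)$ flips in expectation. All blocks together use $O(sm\,p_s^{1/4})$.

*Phase 3.* Only eligible players enter, and their expected number is $O(1)$. Each runs at most $B$ level-$s$ challenges and is rejected at most once. By (3), this phase uses $O(B+L+1)=O(sB)$ level-$s$ flips in expectation.

The lemma follows because $p_s^{1/4}=e^{-2(s-1)}\lesssim2^{-s}$ and $B<4m2^{-s}$. ∎

## 4. Hypothesis Selection via Noisy Tournaments

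**Theorem 4.1** (Upper bound). *There are universal constants $C_1,C_2$ such that, for every class $\mathcal H$, every $\varepsilon\in(0,1]$ and every $n\ge C_2\log m/\Delta_\varepsilon$,*
$$T_\varepsilon(\mathcal H,n)\lesssim\Phi_{\mathcal H}\Big(\frac{C_1}{\varepsilon n}\Big)\lesssim\frac{m}{\max\{\Delta_\varepsilon,\Delta_{\rm TV}^2\}}.$$
*For the same $n$, we have $T(\mathcal H,n)\lesssim mN_{\mathcal H}(0)$.*

### 4.1. From probes to coins

We use a version of Huber's clipped likelihood ratio.

**Lemma 4.2.** *If $N=N_{P,Q}(\eta)<\infty$, there is a function $\phi$ of the ratio $P/Q$ with*
$$\mathbb E_P\phi=1,\qquad\mathbb E_Q\phi=-1,\qquad|\phi|\le\min\{1/\eta,\,2N\},\qquad\mathbb E_P\phi^2,\ \mathbb E_Q\phi^2\le4N.$$

*Proof.* Let $\mu=(P+Q)/2$ and $v=(P-Q)/(P+Q)$, with $v=0$ where $\mu=0$. Then $P=(1+v)\mu$, $Q=(1-v)\mu$ and $\mathbb E_\mu v=0$. The two balls are disjoint, so
$$\eta<\tfrac12\|P-Q\|_{\rm TV}=\mathbb E_\mu v_+=\mathbb E_\mu(-v)_+.$$
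We can therefore choose $a,b\in(0,1]$ with $\mathbb E_\mu(v-a)_+=\mathbb E_\mu(-v-b)_+=\eta$. Put $u=[v]_{-b}^a$.

We have $\mathbb E_\mu u=0$, and the distributions $(1+u)\mu$ and $(1-u)\mu$ are at distance $\eta$ from $P$ and $Q$ respectively. Hence
$$1/N\le\mathbb E_\mu\big[2-2\sqrt{1-u^2}\big]\le2\,\mathbb E_\mu u^2.$$
Let $d:=\mathbb E_\mu[uv]=\mathbb E_\mu u^2+\eta(a+b)$ and $\phi:=u/d$. The means are correct because $\mathbb E_Pu=d=-\mathbb E_Qu$. The range bounds follow from $|u|\le\max\{a,b\}\le1$ and $d\ge\max\{\eta(a+b),1/(2N)\}$. Both second moments are at most $2\mathbb E_\mu u^2/d^2\le2/d\le4N$. ∎

*Proof of Theorem 4.1.* Put $\lambda=102400/(\varepsilon n)$, $C_1=3\cdot102400$ and $N_s=N_{\mathcal H}(\lambda s)$. For large $C_2$, both $\lambda L$ and $C_1\log m/(\varepsilon n)$ are at most $\Delta_\varepsilon/(8\varepsilon)$. Lemma A.2(a) then gives the second inequality of the theorem. It also gives $N_s\le32/\Delta_\varepsilon$ for all $s\in[L]$.

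For $i<j$, let $\phi^s_{ij}$ be the function of Lemma 4.2 for $(H_i,H_j)$ and $\eta=\lambda s$. Set $\phi^s_{ji}=-\phi^s_{ij}$. To flip the level-$s$ coin of $(i,j)$, draw $\lceil2^{13}N_s\rceil$ samples from the dataset with replacement, and let $Y$ be the average of $\phi_{ij}^s$ over them. Report heads with probability
$$\tfrac12-\tfrac{31}{32}[Y]_{-1/2}^{1/2}\in\big[\tfrac1{64},\tfrac{63}{64}\big].$$
A flip costs $O(N_s)$ probes, and Assumption 1 holds. We run Algorithm 1 with these coins.

*Privacy:* Use the same random indices on two neighboring datasets. Each index hits the changed sample with probability $1/n$, so $\mathbb E|Y-Y'|\le2/(\lambda sn)$. Since $q_s(i,j)\ge1/64$,
$$\frac{q'_s(i,j)}{q_s(i,j)}\le1+\frac{128}{\lambda sn}=1+\frac{\varepsilon}{800s}.$$
Thus Assumption 2 holds.

*Utility:* Let $x\sim H_{i^*}^n$. By Bernstein's inequality, except with probability $2e^{-\Omega(n/N_s)}$, the empirical mean of $\phi^s_{i^*j}$ is at least $3/4$ and its empirical second moment is at most $8N_s$. For the latter we use $\phi^2\le4N_s^2$ and $\mathbb E\phi^4\le16N_s^3$. For large $C_2$, these bounds hold for all $j$ and $s$ with probability at least $0.99$.

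On such a dataset, Chebyshev's inequality gives $\Pr[Y<1/2]\le1/64$, so $q_s(i^*,j)\le1/32$. By Theorem 3.1, the algorithm succeeds with probability at least $0.91$.

*Efficiency:* Let $K_s=\lceil2^{s/2}\rceil$. Then $2\le K_s\le m$, $K_s\le2\cdot2^{s/2}$ and $s\le3\log K_s$. The expected number of probes is
$$\lesssim\sum_{s=1}^Lsm2^{-s}N_s\lesssim\sum_{s=1}^Ls2^{-s/2}\,\frac m{K_s}N_{\mathcal H}(3\lambda\log K_s)\lesssim\Phi_{\mathcal H}(3\lambda).$$

The utility and efficiency arguments also apply with $\lambda=0$. This proves the non-private bound. ∎

### 4.2. Lower bound

Let $P\ne Q$ have full support on a finite set. In their *needle class*, $H_i$ is the law of independent coordinates $(y_1,\dots,y_m)$ with $y_i\sim P$ and $y_j\sim Q$ for $j\ne i$.

**Theorem 4.3** (Lower bound). *For every needle class $\mathcal H$ and every $n$, each accurate $\varepsilon$-DP algorithm has average cost at least*
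$$\frac1{240000}\,\Phi_{\mathcal H}\Big(\frac1{150\,\varepsilon n}\Big).$$

We prove the main step in a form that also serves Section 5. In a needle class *with hints of rate $\tau<1$*, each sample has one more independent coordinate $z$. Under $H_i$, it is blank with probability $1-\tau$. Otherwise it is drawn from a distribution $\nu_i$, where the $\nu_i$ have a common finite support. The case $\tau=0$ is the plain needle class.

The idea is to plant $K-1$ decoy columns that resemble $P$. A fast algorithm does not notice them, and still outputs the true column. A small change to the data then makes the true column one of $K$ identically distributed decoys. Privacy forces the algorithm to keep favoring it, which symmetry forbids.

**Lemma 4.4** (Decoys). *Consider a needle class with hints of rate $\tau$. Let $K\in\{2,\dots,m\}$, and let $R$ be a distribution with*
$$\varepsilon n\big(\|P-R\|_{\rm TV}+\tau\big)\le\tfrac1{30}\log K.$$
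*Every accurate $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon/(10K)$ has average cost at least*
$$\frac{m}{16000\,K\,h(R,Q)}.$$
*If $R=P$ and $\tau=0$, the conclusion holds without privacy.*

*Proof.* Write $h=h(R,Q)$, and suppose that the average cost $\bar T$ is below the stated bound. View the dataset as a table with $n$ rows, and reveal the hints for free. A probe can then be answered by reading two cells.

Choose a uniform $K$-set $S\subseteq[m]$ and a uniform $i\in S$. Consider three laws for the table:

- $W_i$ is $H_i^n$.
- $W_{i,S}$ is the same, except that the columns in $S\setminus\{i\}$ are drawn from $R$.
- $W_S$ has the columns in $S$ drawn from $R$, the other columns drawn from $Q$, and all hints blank.

All probabilities below are averaged over $(i,S)$.

*Step 1: the decoys go unnoticed.* We show that the output is $i$ with probability at least $4/5$ under $W_{i,S}$. This is immediate if $h=0$. Otherwise let $\ell=\lfloor1/(400h)\rfloor$.

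Under $W_i$, the run is independent of $S$ given $i$. Each column $j\ne i$ lies in $S$ with probability $(K-1)/(m-1)\le K/m$. So the expected number of cells read in the columns $S\setminus\{i\}$ is at most $2\bar TK/m$. By Markov's inequality, this number exceeds $\ell$ with probability at most $800\bar TKh/m<1/20$.

Couple the runs under $W_i$ and $W_{i,S}$ using the same internal randomness, the same hints, and the same columns outside $S\setminus\{i\}$. Generate the remaining cells when they are first read, from an i.i.d. $Q$-sequence in one run and an i.i.d. $R$-sequence in the other. The first $\ell$ terms of these sequences can be made equal except with probability
$$\|Q^\ell-R^\ell\|_{\rm TV}\le\sqrt{\ell h}\le1/20.$$
The runs therefore agree with probability at least $9/10$, and accuracy gives the claim.

*Step 2: the true column becomes a decoy.* Let $\xi=\|P-R\|_{\rm TV}+\tau$. Pass from $W_{i,S}$ to $W_S$ by erasing the hints and applying a maximal coupling of $P$ and $R$ to column $i$. In expectation at most $\xi n$ rows change. With probability at least $9/10$, at most $10\xi n$ rows change.

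If $x,x'$ differ in at most $d$ rows, iterating the privacy inequality gives
$$\Pr[\mathcal A(x')=i]\ge e^{-\varepsilon d}\Pr[\mathcal A(x)=i]-\delta/\varepsilon.$$
Since $e^{-10\varepsilon\xi n}\ge K^{-1/3}$, we obtain
$$\Pr_{W_S}[\mathcal A=i]\ge K^{-1/3}\Big(\frac45-\frac1{10}\Big)-\frac1{10K}.$$
Given $S$, the law $W_S$ does not depend on $i$, so the left side is at most $1/K$. It follows that $K^{2/3}\le11/7<2^{2/3}$, a contradiction.

When $\xi=0$, no row changes and privacy is not used. ∎

*Proof of Theorem 4.3.* Fix $K$ and put $\eta=\log K/(150\varepsilon n)$. Let $P',Q'$ attain the minimum $h_0:=1/N_{P,Q}(\eta)$. We construct $R$ with
$$\|P-R\|_{\rm TV}\le5\eta\qquad\text{and}\qquad h(R,Q)\le15h_0.$$

If $h_0\ge\eta$, take $R=P$. The triangle inequality gives $\sqrt{h(P,Q)}\le\sqrt{h_0}+2\sqrt{2\eta}\le\sqrt{15h_0}$.

If $h_0<\eta$, a maximal coupling gives a Markov kernel that maps $Q'$ to $Q$ and moves a $Q'$-distributed point with probability at most $\eta$. Pointwise, $P'\le2Q'+2(\sqrt{P'}-\sqrt{Q'})^2$. The kernel therefore moves a $P'$-distributed point with probability at most $2\eta+2h_0\le4\eta$. Let $R$ be the image of $P'$. Then $\|P-R\|_{\rm TV}\le5\eta$, and $h(R,Q)\le h_0$ by data processing.

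Lemma 4.4 now bounds the average cost below by $mN_{P,Q}(\eta)/(240000K)$. Projecting onto coordinate $i$ shows that $N_{H_i,H_j}(\eta)\le N_{P,Q}(\eta)$ for all $j\ne i$. Maximizing over $K$ proves the theorem. ∎

## 5. The Computational Price of Privacy

### 5.1. Needle classes

**Corollary 5.1.** *Let $\varepsilon\in(0,1]$ and $m\ge2$. For every needle class and every $n\ge C_2\log m/\Delta_\varepsilon$,*
$$\frac{T_\varepsilon(\mathcal H,n)}{T(\mathcal H,n)}\lesssim1+\frac1{\varepsilon\log m}.$$
*For each $\varepsilon$ and $m$, some needle class and some such $n$ attain this bound up to a constant.*

*Proof.* Put $N_0=N_{\mathcal H}(0)$. Lemma 4.4 with $R=P$ and $K=2$ gives $T(\mathcal H,n)\gtrsim m/h(P,Q)\ge mN_0$.

Consider a radius $\eta=C_1\log K/(\varepsilon n)$ appearing in Theorem 4.1. If $\eta\le1/(32N_0)$, the triangle inequality for $\sqrt h$ gives $N_{\mathcal H}(\eta)\le4N_0$. Otherwise, by Lemma A.2(a),
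$$N_{\mathcal H}(\eta)\le\frac{32}{\Delta_\varepsilon}\le\frac{1024N_0\eta}{\Delta_\varepsilon}\lesssim\frac{N_0\log K}{\varepsilon\log m}.$$
Multiplying by $m/K$ and maximizing over $K$ proves the upper bound.

For the example, let $n=\lceil4C_2\log m/\varepsilon^2\rceil$ and $\rho=\log2/(15\varepsilon n)\asymp\varepsilon/\log m$. On four points, take
$$P=\Big((1-\rho)\tfrac{2+\varepsilon}4,\ (1-\rho)\tfrac{2-\varepsilon}4,\ \tfrac{3\rho}4,\ \tfrac\rho4\Big).$$
Obtain $Q$ by swapping the first two entries and swapping the last two. Then $\Delta_{\rm TV}\ge\varepsilon/2$, so $\Delta_\varepsilon\ge\varepsilon^2/4$ by Lemma A.2(b), and $n$ is admissible. Since $h(P,Q)\ge\rho/4$, Theorem 4.1 gives $T(\mathcal H,n)\lesssim m\log m/\varepsilon$.

Let $R$ agree with $P$ on the first two points and with $Q$ on the last two. Then $\|P-R\|_{\rm TV}=\rho/2$ and $h(R,Q)\le\varepsilon^2/2$. Lemma 4.4 with $K=2$ gives $T_\varepsilon(\mathcal H,n)\gtrsim m/\varepsilon^2$. The ratio is thus $\Omega(1/(\varepsilon\log m))$, and it is always at least 1. ∎

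### 5.2. An exponential separation

Let $m=2^L$ with $L\ge2$. Let $\mathcal H^\star$ be the needle class with hints given by
$$P={\rm Ber}(3/4),\qquad Q={\rm Ber}(1/4),\qquad\tau=1/L,\qquad\nu_i(z)\propto32^{-t(i,z)}\quad(z\in[m]).$$

**Theorem 5.2.** *There is a universal constant $C$ such that the following hold for $\mathcal H^\star$ and every $\varepsilon\in(0,1]$.*

*(a) If $n\ge3L$, then $T(\mathcal H^\star,n)\le4L$.*

*(b) For every $n$, each accurate $\varepsilon$-DP algorithm has average cost $\Omega(me^{-30\varepsilon n/L})$.*

*(c) If $n\ge CL/\varepsilon$, then $T_\varepsilon(\mathcal H^\star,n)\lesssim\min\big\{m,\ n^2+nme^{-\varepsilon n/(400L)}\big\}$.*

At $n=\lceil CL/\varepsilon\rceil$, privacy therefore raises the cost from $O(\log m)$ to $\Theta(m)$. The private cost remains $\Omega(\sqrt m)$ up to $n=L^2/(100\varepsilon)$, and it is $O(L^4/\varepsilon^2)$ at some $n=O(L^2/\varepsilon)$.

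*Proof.* All $\nu_i$ have the same normalizer, which is at most $1+\sum_{t\ge1}2^{t-1}32^{-t}=31/30$. Hence $\nu_i(i)\ge30/31$. A probe returns
$$\frac{H_i(y,z)}{H_j(y,z)}=9^{\,y_i-y_j}\cdot32^{\,t(j,z)-t(i,z)},$$
where the second factor is 1 if the hint is blank. By unique factorization, the answer reveals both exponents.

Suppose that $z$ lies below a node, and that $i$ and $j$ lie below its two different children. Then the second exponent is nonzero, and its sign identifies the child above $z$. So one probe detects a hint, and $L$ probes decode it.

(a) Look for a hint among the first $3L$ samples, and output the first one found. This takes at most $4L$ probes. It succeeds with probability at least $(1-e^{-3})\cdot30/31>0.9$.

(b) Let $K=\lceil e^{30\varepsilon n/L}\rceil\ge2$. If $K\le m$, apply Lemma 4.4 with $R=P$. Otherwise $me^{-30\varepsilon n/L}<1$, and it suffices to note that an accurate algorithm makes a probe with probability at least $9/10-1/m$.

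(c) We have $\Delta_{\rm TV}\ge1/2$, so $\Delta_\varepsilon\ge\varepsilon/4$ by Lemma A.2(b). Theorem 4.1 gives the bound $O(m)$.

For the other bound, decode all hints, and let $c_i$ be the number equal to $i$. Shortlist each $i$ independently with probability
$$\min\big\{1,\ e^{(\varepsilon/200)(c_i-n/(2L))}\big\}.$$
Fix an index $i'\ne i$ for each $i$, and put $U_i=\sum_{k=1}^n(y_{k,i}-y_{k,i'})$. For each shortlisted $i$, compute $U_i$ with $n$ probes, and put $i$ in $F$ with probability
$$\min\big\{1,\ e^{(\varepsilon/400)(U_i-n/4)}\big\}.$$
Finish with the output step of Algorithm 1.

*Privacy:* The sensitivities of $c_i$ and $U_i$ are 1 and 2, so Lemma A.1 applies.

*Utility:* Under $H_{i^*}$ we have $\mathbb Ec_{i^*}\ge30n/(31L)$, $\mathbb EU_{i^*}=n/2$, and $\mathbb EU_j\le0$ for $j\ne i^*$. For large $C$, Chernoff bounds show that with probability at least $0.98$ we have $c_{i^*}\ge n/(2L)$, $U_{i^*}\ge n/4$, and $U_j\le n/8$ for all $j\ne i^*$. In that case $i^*\in F$, and some other index enters $F$ with probability at most $me^{-\varepsilon n/3200}\le0.01$. Including the abort, the failure probability is at most $0.05$.

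*Efficiency:* Decoding takes at most $nL\le n^2$ probes. At most $n$ indices have $c_i>0$, so the shortlist has expected size at most $n+me^{-\varepsilon n/(400L)}$. ∎

*Remark 5.3.* At $n=\lceil CL/\varepsilon\rceil$, the value of $K$ in part (b) is bounded by a constant. By Lemma 4.4, the exponential separation therefore also holds under $(\varepsilon,\delta)$-DP whenever $\delta\le c\varepsilon$, for a small universal $c>0$.

## A. Auxiliary Results

**Lemma A.1** (Uniform finalist). *Suppose that each $i$ belongs to $F$ independently with probability $w_i$, and that $w_i'\ge e^{-\varepsilon/100}w_i$ for all neighboring datasets. Then the output step of Algorithm 1 is $\varepsilon$-DP.*

*Proof.* To choose a uniform member of $F$, give all players independent uniform priorities in $[0,1]$ and take the member with the smallest. Thus $i$ is chosen with probability
$$\pi_i=w_i\int_0^1\prod_{j\ne i}(1-uw_j)\,du.$$
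Let $c=e^{-\varepsilon/100}$. Since $cw_j\le w_j'\le w_j/c$,
$$\pi_i'\ge cw_i\int_0^c\prod_{j\ne i}(1-uw_j/c)\,du=c^2\pi_i.$$
This handles the outputs in $[m]$. The probability of $\perp$ is $1-\frac{49}{50}\sum_i\pi_i\ge\frac1{50}$. It increases by at most $1-c^2\le\varepsilon/50$, and hence by a factor of at most $1+\varepsilon$. ∎

**Lemma A.2.** *Let $P\ne Q$ and $\varepsilon\le1$. Write $D=D_\varepsilon(P,Q)$ and $V=\|P-Q\|_{\rm TV}$.*

*(a) If $\eta\le D/(8\varepsilon)$, then $N_{P,Q}(\eta)\le\min\{32/D,\,4/V^2\}$.*

*(b) $D\ge V\min\{V,\varepsilon\}$.*

*Proof.* (a) Let $\psi=[\log(P/Q)]_{-\varepsilon}^{\varepsilon}$. Pointwise,
$$|P-Q|\ge(P+Q)\tanh(|\psi|/2)\ge(P+Q)|\psi|/3,$$
so $\sum(P+Q)\psi^2\le3D$. For $P',Q'$ in the two balls, it follows that
$$\sum(P'-Q')\psi\ge D-4\varepsilon\eta\ge D/2,\qquad\sum(P'+Q')\psi^2\le3D+2\varepsilon^2\eta\le4D.$$
Cauchy–Schwarz gives $(D/2)^2\le h(P',Q')\cdot8D$, which is the first bound. Also $D\le2\varepsilon V$, so $\eta\le V/4$ and $h(P',Q')\ge(V/2)^2$.

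(b) Take $\mu$ and $v$ as in Lemma 4.2. Then $V=\mathbb E_\mu|v|$ and $|\log(P/Q)|\ge2|v|$. Therefore
$$D\ge\mathbb E_\mu\big[2|v|\,\mathbf 1\{|v|\ge V/2\}\big]\min\{V,\varepsilon\}\ge V\min\{V,\varepsilon\}.\qquad∎$$

## B. Proof of Lemma 3.2

Let $\bar r$ be the least positive integer with $8^{\bar r}\ge\Lambda$, and let $U$ be a large integer constant. At stage $r=1,\dots,\bar r$, make $U8^r$ fresh flips. Stop and accept if the frequency of heads is below
$$\theta_r:=(1+2^{-r})/16.$$
Reject if no stage accepts. The test makes at most $16U\Lambda$ flips. Its rejection probability is a product of binomial upper tails, so it is nondecreasing in $q$.

Put $d_r=2^{-r}/64$. By Hoeffding's inequality, the frequency at stage $r$ deviates from $q$ by at least $d_r$ in a given direction with probability at most
$$e^{-U2^r/2048}\le\zeta_r:=\gamma16^{-r},$$
provided $U$ is large enough.

(a) If $q\le1/32$, rejection requires a deviation of at least $1/32$ at the last stage. This has probability at most $e^{-U\Lambda/512}\le\gamma4^{-\Lambda}$.

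(b) If $q\ge1/6$, then $q\ge\theta_r+d_r$ for all $r$. The test accepts with probability at most $\sum_r\zeta_r\le\gamma$.

(c) Let $r_0$ be the first $r\ge1$ with $q>\theta_r-d_r$, or $\infty$ if there is none. Reaching a stage $r$ with $3\le r\le r_0+1$ requires continuing at stage $r-2<r_0$, which has probability at most $\zeta_{r-2}$. The stages up to $r_0+1$ therefore use at most
$$72U+\sum_{r\ge3}U8^r\zeta_{r-2}=O(1)$$
flips in expectation.

It remains to treat the later stages when $r_0+1<\bar r$. For $r>r_0$ we have $q>\theta_{r_0}-d_{r_0}\ge\theta_r+d_r$. Once stage $r_0+1$ is reached, the test thus rejects with probability at least $1-\sum_r\zeta_r\ge1/2$. That stage is therefore reached with probability at most $2\kappa_\Lambda(q)$, and the later stages use at most $32U\Lambda\kappa_\Lambda(q)$ flips in expectation. ∎
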